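# Karhunen-Loève expansions of mean-centered Wiener processes by Volterra iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $\gamma>-\frac12$, Deheuvels expressed through Bessel functions the Karhunen-Loève expansion of the process
$$W_\gamma(t)=\frac{1}{\sqrt{1+2\gamma}}\Big\{W\big(t^{1+2\gamma}\big)-\int_0^1W\big(u^{1+2\gamma}\big)du\Big\},\qquad t\in[0,1],$$
where $W$ is a Wiener process. We give a short proof of his theorem for all such $\gamma$. On functions of mean zero, the covariance operator is a Volterra operator followed by centering. The Neumann series of this Volterra operator gives all the eigenvalues and eigenfunctions, and the only fact about Bessel functions that we use is their definition. For the same $\gamma$, we also recover the equality in law of the $L^2[0,1]$ norms of $W_\gamma$ and of the weighted Brownian bridge $t^\gamma B(t)$.

## 1. Introduction and results

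### 1.1. KL expansions

Let $W$ be a standard Wiener process, and let $B(t)=W(t)-tW(1)$, $0\le t\le1$, be the associated Brownian bridge. Throughout, we fix
$$\gamma>-\tfrac12\qquad\text{and}\qquad \nu=\frac1{2(1+\gamma)}\in(0,1).\tag{1.1}$$
Our subject is the *weighted mean-centered Wiener process*
$$W_\gamma(t)=X(t)-\int_0^1X(u)\,du,\qquad\text{where}\quad X(t)=\frac{W(t^{1+2\gamma})}{\sqrt{1+2\gamma}},\quad t\in[0,1].\tag{1.2}$$
Its Karhunen-Loève [KL] expansion was found by Deheuvels [4], and we offer a simpler derivation. The one result that we quote without proof is the general KL theorem (see, e.g., Ch. 1 in [2]).

**Fact 1.1.** *Let $\zeta$ be a centered Gaussian process on $[0,1]$ with continuous paths. Its covariance operator*
$$T_\zeta f(t)=\int_0^1E\big(\zeta(s)\zeta(t)\big)f(s)\,ds$$
*is compact, self-adjoint and nonnegative on $L^2[0,1]$. List its positive eigenvalues $\lambda_k$ with multiplicity, and let $e_k$ be corresponding continuous orthonormal eigenfunctions. Then there are independent $N(0,1)$ random variables $\omega_k$ such that*
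$$\zeta(t)=\sum_k\omega_k\sqrt{\lambda_k}\,e_k(t)\qquad\text{and}\qquad\int_0^1\zeta^2(t)\,dt=\sum_k\lambda_k\omega_k^2.\tag{1.3}$$
*The first series, called the KL expansion of $\zeta$, converges in mean square, uniformly in $t$. The second converges almost surely.*

The rest of this section states the results and discusses their history. Section 2 contains the proofs.

### 1.2. The weighted mean-centered Wiener process

For $\rho>-1$ and $x>0$, the *Bessel function of the first kind* is given by
$$J_\rho(x)=\Big(\frac x2\Big)^{\rho}\sum_{n=0}^\infty\frac{(-x^2/4)^n}{n!\,\Gamma(n+\rho+1)}.\tag{1.4}$$
We write $z_{\nu,1}<z_{\nu,2}<\cdots$ for the positive zeros of $J_\nu$. That they form such a sequence is classical, and also follows from our argument (see Remark 2.1).

**Theorem 1.1** (Deheuvels [4], Theorem 1.3). *For every $\gamma>-\frac12$, the KL expansion of $W_\gamma$ is*
$$W_\gamma(t)=\sum_{k=1}^\infty\omega_k\sqrt{\lambda_k}\,e_k(t),\tag{1.5}$$
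*where the $\omega_k$ are independent $N(0,1)$ random variables and, for $k\ge1$ and $t\in(0,1]$,*
$$\lambda_k=\Big\{\frac{2\nu}{z_{\nu,k}}\Big\}^2,\qquad e_k(t)=t^{\frac1{2\nu}-\frac12}\,\frac{J_{\nu-1}\big(z_{\nu,k}\,t^{\frac1{2\nu}}\big)}{\sqrt\nu\,J_{\nu-1}(z_{\nu,k})}.\tag{1.6}$$

The functions $e_k$ extend to $t=0$ by continuity. Formula (1.46) of [4] carries an additional factor $a$, which should be read as $1$. For $\gamma=0$, (1.6) gives $\lambda_k=(k\pi)^{-2}$ and $e_k(t)=(-1)^k\sqrt2\cos(k\pi t)$. This is Theorem 1.1 of [4]; for the spectrum in this case, see also [3].

**Corollary 1.1** ([4], (1.47)). *For every $\gamma>-\frac12$,*
$$\int_0^1W_\gamma^2(t)\,dt\ \stackrel{\text{law}}{=}\ \int_0^1t^{2\gamma}B^2(t)\,dt\ \stackrel{\text{law}}{=}\ \sum_{k=1}^\infty\Big\{\frac{2\nu}{z_{\nu,k}}\Big\}^2\omega_k^2.\tag{1.7}$$

We prove Theorem 1.1 in Section 2.1 and Corollary 1.1 in Section 2.2.

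**Remark 1.1.** (1) The proof in [4] computes the covariance of $W_\gamma$, differentiates the eigenvalue equation twice, and changes variables to reach a boundary value problem. It then uses a fundamental system of solutions of Bessel's equation, their behavior at the origin, a differentiation formula, and a known integral of $J_{\nu-1}^2$.

(2) The shortest alternative known to us goes through the bridge. Nazarov and Nikitin ([11], Theorem 3.1) show in a few lines that the covariance operators of $W_\gamma$ and $t^\gamma B(t)$ have the form $AA^*$ and $A^*A$. This is the operator version of the Fubini-Wiener method of [6, 7]. One can then obtain (1.6) by applying $A$ to the eigenfunctions of $t^\gamma B(t)$, found by Deheuvels and Martynov [5]. This route moves the Bessel analysis into [5] without removing it. For a general approach to KL expansions through de Branges spaces, see [8].

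(3) Our proof of Theorem 1.1 needs neither the covariance function of $W_\gamma$, nor Bessel's equation, nor the bridge. Of the two boundary conditions in [4], the one at $0$ is built into a Volterra equation, and the one at $1$ says that an eigenfunction has mean zero. The Volterra equation has a unique solution, so no second solution has to be discarded and no completeness theorem for Bessel series is needed.

**Remark 1.2.** The individual devices are not new. Describing eigenvalues as the zeros of a series of iterated integrals is standard in the theory of strings [9]. It appears in the spectral parameter power series of [10] and, in the form closest to ours, in Arzt's generalized sine and cosine functions [1]. Lemma 2.3 is a case of Lommel's integral ([12], §5.11), proved by a Rellich-Pohozaev type identity. The factorization in Section 2.2 is that of [11]. Our contribution is to apply the iteration directly to the covariance operator of $W_\gamma$, which makes the whole proof short and self-contained.

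## 2. Proofs

### 2.1. Proof of Theorem 1.1

Write $T=T_{W_\gamma}$ and, for $f\in L^2[0,1]$, set
$$Pf=f-\int_0^1f(s)\,ds,\qquad Vf(t)=\int_0^tu^{2\gamma}\Big\{\int_0^uf(s)\,ds\Big\}du.\tag{2.1}$$
The operator $P$ is the orthogonal projection onto the functions of mean zero. Since $2\gamma>-1$, the function $Vf$ is continuous on $[0,1]$.

**Lemma 2.1.** *Let $\mu>0$ and $f\in L^2[0,1]$. Then $f=\mu Tf$ if and only if $f$ has mean zero and $f+\mu Vf$ is constant.*

*Proof.* Since $W_\gamma=PX$, we have $T=PT_XP$. Both conditions therefore imply that $f$ has mean zero, and we may assume this. As $E(X(s)X(t))=\int_0^{s\wedge t}u^{2\gamma}du$, Fubini's theorem gives
$$T_Xf(t)=\int_0^tu^{2\gamma}\Big\{\int_u^1f(s)\,ds\Big\}du=-Vf(t).\tag{2.2}$$
Hence $f-\mu Tf=P(f+\mu Vf)$, which vanishes exactly when $f+\mu Vf$ is constant. □

From now on we write $\mu=(z/2\nu)^2$, with $z>0$.

**Lemma 2.2.** *The functions $f\in L^2[0,1]$ for which $f+\mu Vf$ is constant are the multiples of*
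$$\phi_z(t)=\Gamma(\nu)\sum_{n=0}^\infty\frac{(-z^2/4)^n\,t^{n/\nu}}{n!\,\Gamma(n+\nu)}.\tag{2.3}$$

*Proof.* Any such $f$ is continuous, because $Vf$ is. Since $2\gamma+2=1/\nu$, the operator $V$ sends $t^{n/\nu}$ to $\nu^2t^{(n+1)/\nu}/\{(n+1)(n+\nu)\}$. Thus
$$V^n1(t)=\frac{\Gamma(\nu)\,\nu^{2n}\,t^{n/\nu}}{n!\,\Gamma(n+\nu)}.\tag{2.4}$$
Because $V$ preserves nonnegativity, the norm of $V^n$ on $C[0,1]$ is $V^n1(1)$. By (2.4), the series $\sum_{n\ge0}(-\mu V)^n$ converges in operator norm, and so it is the inverse of $I+\mu V$ on $C[0,1]$. Applied to a constant $c$, it gives $c\phi_z$. □

**Lemma 2.3.** *If $\phi_z$ has mean zero, then $\int_0^1\phi_z^2(t)\,dt=\nu\,\phi_z^2(1)$.*

*Proof.* Put $\phi=\phi_z$ and $F(t)=\int_0^t\phi(s)\,ds$. Since $\phi+\mu V\phi$ is constant, $\phi'=-\mu t^{2\gamma}F$ on $(0,1]$. Together with $F'=\phi$, this gives
$$\frac{d}{dt}\Big\{t\phi^2+(1+2\gamma)\phi F+\mu t^{1+2\gamma}F^2\Big\}=(2+2\gamma)\phi^2=\frac{\phi^2}{\nu},\tag{2.5}$$
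because the terms in $\phi F$ and in $F^2$ cancel in pairs. The expression in braces is continuous on $[0,1]$. As $F(0)=F(1)=0$, it equals $0$ at $t=0$ and $\phi^2(1)$ at $t=1$. Integrating (2.5) gives the result. □

*Proof of Theorem 1.1.* The series (2.3) converges uniformly on $[0,1]$, and $\int_0^1t^{n/\nu}dt=\nu/(n+\nu)$. Comparing (2.3) and its termwise integral with (1.4), we obtain, for $t\in(0,1]$,
$$\phi_z(t)=\Gamma(\nu)\Big(\frac z2\Big)^{1-\nu}t^{\frac1{2\nu}-\frac12}J_{\nu-1}\big(z\,t^{\frac1{2\nu}}\big),\tag{2.6}$$
and
$$\int_0^1\phi_z(s)\,ds=\Gamma(\nu+1)\Big(\frac z2\Big)^{-\nu}J_\nu(z).\tag{2.7}$$
By Lemmas 2.1 and 2.2 and by (2.7), the number $1/\mu=(2\nu/z)^2$ is an eigenvalue of $T$ if and only if $J_\nu(z)=0$, and its eigenspace is then spanned by $\phi_z$. So the positive eigenvalues of $T$ are exactly the $\lambda_k$ in (1.6), and each is simple.

Let $z=z_{\nu,k}$. The continuous function $\phi_z$ is nonzero, since $\phi_z(0)=1$. Lemma 2.3 thus shows that $\phi_z(1)\ne0$ and that $\phi_z/\{\sqrt\nu\,\phi_z(1)\}$ has norm $1$. By (2.6), this function is the $e_k$ in (1.6). The $e_k$ are mutually orthogonal, because they belong to distinct eigenvalues of a self-adjoint operator. Fact 1.1 now yields (1.5). □

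**Remark 2.1.** No prior knowledge of the zeros of $J_\nu$ is required. If $f$ has mean zero and $Tf=0$, then $Vf$ is constant by (2.2), and two differentiations give $f=0$. The kernel of $T$ therefore consists of the constants. Being compact, nonnegative and of infinite rank, $T$ has infinitely many positive eigenvalues, and they accumulate only at $0$. It follows that the positive zeros of $J_\nu$ form a sequence increasing to infinity, and that $1,e_1,e_2,\ldots$ is an orthonormal basis of $L^2[0,1]$.

### 2.2. Proof of Corollary 1.1

Let $Rf(t)=\int_0^tu^\gamma f(u)\,du$. This operator is bounded on $L^2[0,1]$, since $\gamma>-\frac12$, and $T_X=RR^*$. Hence $T=AA^*$, where $A=PR$ has kernel
$$a(t,u)=u^\gamma\big(u-\mathbf 1_{\{t<u\}}\big).$$
The kernel of $A^*A$ is
$$\int_0^1a(t,u)\,a(t,v)\,dt=u^\gamma v^\gamma(u\wedge v-uv),\tag{2.8}$$
which is the covariance function of $t^\gamma B(t)$. For each $\lambda>0$, the operator $A^*$ maps $\ker(AA^*-\lambda I)$ bijectively onto $\ker(A^*A-\lambda I)$, with inverse $A/\lambda$. The two covariance operators thus have the same positive eigenvalues, with the same multiplicities.

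Finally, $t^\gamma B(t)$, taken to be $0$ at $t=0$, has continuous paths, because $B$ is Hölder continuous of every order below $\frac12$. We obtain (1.7) from Theorem 1.1 and the second identity in (1.3), applied to both processes. □
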